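# Sampling with a Learned Schrödinger Bridge Is as Easy as Fitting Its Drifts, Where the Prior Covers the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridge models are trained by iterative proportional fitting (IPF), with each projection replaced by a regression on trajectories simulated by the previous model. We show that the error of these regressions controls the generated distribution, with polynomial dependence on the accuracy and on the number of iterations. The prior is Gaussian and the data law is arbitrary. The networks are also arbitrary if the forward sampler ends with a Gaussian step. The remaining term in the bound is the mass of the data that the prior fails to cover through the reference dynamics, and we prove that this term is necessary for every data law. We also show that regression errors can accumulate by dropping modes. If the backward drifts are Lipschitz and the forward error is measured on data trajectories, both obstructions disappear. If the drift errors are uniformly small, the bridge itself is recovered in relative entropy. The sampling guarantee extends to imputation with one pair of networks for all masks.

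## 1. Introduction

Score-based generative models (SGMs) come with a simple guarantee. A score that is accurate in $L^2$ on the training distribution produces accurate samples, even for multimodal data (S. Chen et al., 2023). The forward process must, however, run until it has nearly reached the prior. Schrödinger bridge algorithms aim to remove this requirement by alternately refitting a backward and a forward process (De Bortoli et al., 2021; Vargas et al., 2021; T. Chen et al., 2022).

Y. Chen et al. (2023) applied this method to time series imputation and asked how its errors depend on the number $k$ of iterations. They bounded the marginal error by $O(1/k+\epsilon^{1/2}+k^{1/2}\epsilon)$ when each step is an exact projection onto a marginal whose score is uniformly $\epsilon$-accurate. They suggested an extension to $L^2$ errors, which is what likelihood training controls.

This extension meets two difficulties. A learned drift changes the dynamics between the endpoints, so the iterates are no longer described by Schrödinger potentials. Moreover, each network is trained on one distribution and then run from another, so its error might be multiplied at every iteration. We overcome both by viewing the whole training run as a single Markov chain. Our contributions are the following.

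- **A polynomial guarantee from the training error.** The squared Hellinger error is at most $C[\Delta(M)+Me^{-\lambda k}+Mk\epsilon^2]$, where $\Delta(M)$ is the data mass left uncovered at level $M$. The rate $\lambda$ is explicit and requires no isoperimetry or smoothness of the data (Theorem 1).
- **Converses.** For every data law, $\Delta$ is also a lower bound, after a polynomial change of $M$. Growth of order $k\epsilon^2$ also occurs, up to a logarithm (Theorem 2).
- **Guarantees without coverage.** Measuring the forward error on data trajectories gives a bound that is uniform in $k$. Uniform drift errors give a polynomial bound on the distance to the true bridge (Theorem 3). The training error alone does not (Proposition 1).

## 2. Related Work

**Convergence of IPF.** Exact IPF has polynomial rates in great generality (Ghosal & Nutz, 2022), and exponential rates under convexity or tail conditions (Conforti et al., 2023; Eckstein, 2023; Chiarini et al., 2024). Pooladian & Niles-Weed (2024) and Maeda et al. (2025) treat exact Sinkhorn iterations on empirical marginals. For learned drifts, Vargas et al. (2021) prove consistency of one step and give a heuristic bound that may grow exponentially in $k$. We know of no published polynomial guarantee for IPF in terms of its regression error. Forgetting of the reference and distribution shift are known practical problems (Fernandes et al., 2022; Peluchetti, 2023), and they motivated bridge matching (Shi et al., 2023; Kholkin et al., 2024).

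**Sampling with learned scores.** Lee et al. (2022) and S. Chen et al. (2023) analyze $L^2$ score errors, and Giapitzakis et al. (2026) study their accumulation along one reverse diffusion. In these works the training distribution does not depend on earlier errors.

**Tools.** Exact IPF has been studied as an inhomogeneous Markov chain; see Del Moral & Jasra (2026). For learned IPF we need two different idealizations of that chain. Transferring an $L^2$ error from a warm start appears in Lee et al. (2022). Lemma 2 is a coupling by change of measure in the manner of Arnaudon et al. (2006). Lemma 5 combines the shifts of Altschuler & Chewi (2023) with the use of Talagrand's inequality in Chiarini et al. (2024).

## 3. Preliminaries

### 3.1 Schrödinger Bridge Problem

Trajectories take values in $\mathbb R^d$, in continuous time or on a grid, and have endpoints $X$ and $Y$. The data law $\mu$ is arbitrary. After rescaling, the prior is $\nu=N(0,I_d)$.

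A *forward sampler* $F$ is a Markov kernel that draws a trajectory given $X$. A *backward sampler* $B$ draws one given $Y$. We write $\alpha\otimes F$ for the trajectory law started from $\alpha$, and $\alpha F$ for the law of the other endpoint. We write $F(x)=\delta_xF$, and use the same notation for $B$.

Fix a reference sampler $F_0$ and let $P_0=\mu\otimes F_0$. Let $\Pi$ be the set of trajectory laws with endpoint marginals $\mu$ and $\nu$, and put
$$D=\inf_{Q\in\Pi}\mathrm{KL}(Q|P_0).$$
When $D<\infty$, the unique minimizer is the Schrödinger bridge $P^\star$ (Csiszár, 1975). The *OU reference* is $dx_t=-x_tdt+\sqrt2\,dw_t$ on $[0,T]$.

We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For probability measures, $\mathrm{TV}^2\le H^2\le \mathrm{KL}\le\chi^2$. The letters $c,C$ denote positive universal constants.

### 3.2 Learned Iterative Proportional Fitting

A *run* is a sequence of samplers $B_1,F_1,B_2,\dots$. It defines
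$$P_{2k-1}=\nu\otimes B_k,\qquad P_{2k}=\mu\otimes F_k,\qquad \mu_k=\nu B_k,\qquad \nu_k=\mu F_k .$$
Thus $\mu_k$ is the generated law, and $\mu_1$ is the output of an ordinary SGM. Each sampler is fitted to trajectories of the preceding law. Its *training error* is
$$\epsilon_{2k-1}^2=\mathrm{KL}(P_{2k-2}\,|\,\nu_{k-1}\otimes B_k),\qquad \epsilon_{2k}^2=\mathrm{KL}(P_{2k-1}\,|\,\mu_k\otimes F_k).\tag{1}$$
Exact IPF is the run in which all these errors vanish.

To interpret (1), consider forward and backward SDEs with drifts $b+\sigma\overrightarrow z$ and $b-\sigma\overleftarrow z$ and noise $\sigma$. The exact backward policy is $\overleftarrow z^{\circ}=\sigma\nabla\log p_t-\overrightarrow z$. Under the usual conditions for integration by parts, the divergence-based loss satisfies
$$\mathbb E\int\Big(\tfrac12|\overleftarrow z|^2+\sigma\nabla\!\cdot\!\overleftarrow z+\overrightarrow z\cdot\overleftarrow z\Big)dt=\tfrac12\,\mathbb E\int|\overleftarrow z-\overleftarrow z^{\circ}|^2dt+\text{const}.$$
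By Girsanov's theorem, (1) is then the excess population loss. On a grid, (1) also contains the discretization error.

## 4. Provable Sampling with Learned Bridges

### 4.1 Coverage of the Data

Define
$$\varrho(x)=\mathbb E_{Y\sim F_0(x)}\min\Big\{1,\frac{d\nu}{d\nu_0}(Y)\Big\},\qquad \Delta(M)=\mu\{\varrho<1/M\}.$$
Here $d\nu/d\nu_0$ is the density of the absolutely continuous part. The measure $\varrho\mu$ is what the exact reversal of the reference generates from $\nu\wedge\nu_0$, the part of the prior seen in training. Jensen's inequality gives $\int\varrho^{-1}d\mu\le2+\chi^2(\nu_0|\nu)$, so
$$\Delta(M)\le\frac{2+\chi^2(\nu_0|\nu)}M.\tag{2}$$
For the OU reference, $\mu\le M\nu$ implies $\Delta(M)=0$ at every horizon, however large the transport cost $D$ is.

### 4.2 Convergence Analysis

We study the following question.

> *Does a small training error at every iteration force the generated law to approach the data?*

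**Assumption 1 (Training error).** For some $\epsilon\in(0,1]$, we have $\epsilon_j\le\epsilon$ for all $j\ge1$.

**Assumption 2 (Noise at the prior end).** One of the following holds for all $k\ge1$.

(a) The sampler $F_k$ ends with a Gaussian step. That is, given the earlier part $Z$ of the trajectory, $Y\sim N(m_k(Z),hI_d)$. Here $h\in(0,1]$ and $m_k$ is any measurable map. Put
$$\lambda=\frac{c\,h}{\sqrt d\,\log^2(e/\epsilon)}.$$

(b) For all $y,y'$, we have $H(B_k(y),B_k(y'))\le\frac12\sqrt\Lambda\,|y-y'|$. Put $\lambda=1/(1+\Lambda)$.

*Remark:* Condition (a) holds for the Euler–Maruyama scheme, whatever the network. Condition (b) holds if the backward drift is $L$-Lipschitz during its first $\tau$ units of time and the noise there is at least $\sigma$. By Lemma 2 one may then take
$$\Lambda=\max\Big\{1,\frac{(1+L\tau)^2}{\sigma^2\tau}\Big\},\tag{3}$$
which involves neither the dimension nor the step size. Exact IPF with the OU reference and data in the centered ball of radius $R$ satisfies (b) with $\Lambda=R^2/(2\sinh T)^2$ (Appendix C.1).

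We first sketch the proof. Compose the learned samplers $F_1,B_2,F_2,\dots,B_k$ into one Markov chain. If its backward kernels are replaced by their regression targets, it carries $\mu$ to $\mu$. If its forward kernels are replaced instead, it carries $\mu_1$ to $\mu_k$. Each replaced kernel is then evaluated on its own training distribution, so each replacement costs at most $k\epsilon^2$ in relative entropy.

We compare the two idealized chains by one change of the initial law. This is why $M$ is paid once and not at each iteration. Finally, the second chain passes through the Gaussian prior in every round, and the noise there makes it forget its initial law.

**Theorem 1 (Polynomial guarantee from the training error).** *Under Assumptions 1 and 2, for every data law, every reference, and all $M\ge1$ and $k\ge1$,*
$$H^2(\mu_k,\mu)\le C\big[\Delta(M)+Me^{-\lambda k}+Mk\epsilon^2\big].$$

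The proof is in Appendix B. Let $K=2+\chi^2(\nu_0|\nu)$ and $\delta\in(0,1)$. By (2), $H^2(\mu_k,\mu)\le C\delta$ when
$$k=\lceil\lambda^{-1}\log(K/\delta^2)\rceil,\qquad \epsilon^2\le\frac{\delta^2}{Kk}.$$
The usual SGM bound needs $\nu_0$ to be close to $\nu$. Here it suffices that their $\chi^2$ divergence is polynomially large.

After the first fit, the proof uses only the endpoint marginals of the first arguments in (1). They may be replaced by any trajectory laws with the same endpoint marginals, such as Markovian projections. Theorem 1 therefore also covers bidirectional bridge matching initialized at the reference.

### 4.3 Coverage and Early Stopping Are Necessary

**Theorem 2 (Converses).**

*(a) For every $\mu$, $F_0$ and $\epsilon\in(0,1]$, some run satisfies Assumption 1 and*
$$H^2(\mu_k,\mu)\ge\tfrac12\Delta(81\epsilon^{-8})-\epsilon^4\qquad\text{for all }k\ge1 .$$
*For the OU reference and data in the centered ball of radius $R>0$, this run satisfies Assumption 2(b) with $\Lambda=C(1+1/T)^2(d+R^2)$.*

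*(b) For every large even $N$, there are a Gaussian mixture $\mu$ on $\mathbb R^N$, a reference with $\nu_0=\nu$, and a run with $\epsilon^2\le C(\log N)/N$ such that*
$$H^2(\mu_{k+1},\mu)\ge\min\{k/N,\,1/2\}-N^{-2}\qquad\text{for all }k\ge0.$$
*All its samplers are diffusions on $[0,1]$ with noise $\sqrt2$ and smooth $C\log N$-Lipschitz drifts.*

The proof is in Appendix C. The samplers in (a) need not be Markov diffusions.

For bounded data and the OU reference, let $\mathrm{Err}(\epsilon)$ be the supremum of $\inf_kH^2(\mu_k,\mu)$ over runs satisfying Assumptions 1 and 2(b), with $\Lambda$ as in (a). The two theorems determine it for each data law, up to a polynomial change of $\epsilon$:
$$\tfrac12\Delta(81\epsilon^{-8})-\epsilon^4\le\mathrm{Err}(\epsilon)\le C\Delta(\epsilon^{-1})+C\Lambda\epsilon\log(e/\epsilon).$$

In (b), the run starts at an exact bridge and loses one mode per round. So the dependence on $k$ that concerned Y. Chen et al. (2023) cannot be removed for regression errors.

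### 4.4 From Samples to the Bridge

Both failures in Theorem 2 arise because the forward sampler is trained only on generated points. Suppose that its error is instead measured on trajectories started from the data:
$$\mathrm{KL}(P_{2k}|P_{2k-1})\le\mathrm{KL}(\mu|\mu_k)+\epsilon^2.\tag{4}$$
This says that $F_k$ makes the likelihood lower bound of T. Chen et al. (2022) tight up to $\epsilon^2$. We also consider a stronger condition, stated with the Rényi divergence $\mathcal R_q$.

**Assumption 3 (Uniform error).** For every $j\ge1$ and almost every starting point, the $j$-th learned sampler and the corresponding conditional law of $P_{j-1}$ satisfy $\mathcal R_q\le q\epsilon^2$, in both directions and for all $q>1$.

*Remark:* This holds if each policy satisfies $\frac12\int\|z_t-z_t^\circ\|_\infty^2dt\le\epsilon^2$, where $z^\circ$ is its regression target (Appendix A).

**Theorem 3 (Guarantees without coverage).** *Let the backward samplers satisfy the Lipschitz condition leading to (3).*

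*(a) If $\epsilon_{2k-1}\le\epsilon$ and (4) hold for all $k\ge1$, then*
$$\mathrm{KL}(\mu|\mu_k)\le\delta_k:=e^{-k/(8\Lambda)}\,\mathrm{KL}(\nu_0|\nu)+24\Lambda\epsilon^2.$$

*(b) If Assumption 3 holds and $D<\infty$, then (a) applies and*
$$\mathrm{KL}(P^\star|P_{2k-1})\le2\Lambda\delta_k+8k\epsilon\big(\sqrt D+2k\epsilon\big).$$

The proof is in Appendix D. After $\tilde O(\Lambda)$ rounds, the error in (b) is $\tilde O(\Lambda\sqrt D\,\epsilon+\Lambda^2\epsilon^2)$. The training error gives no such bound, even with good coverage.

**Proposition 1 (Correct samples, wrong bridge).** *Let $T$ be small. Take the OU reference on $\mathbb R^3$ and $\mu=N(0,T)\otimes N(0,I_2)$, so that $\Delta(T^{-1/2})=0$. There is a run of diffusions with $\epsilon_1^2\le T^{-1}e^{-1/(6T)}$ and no later errors. It has the same marginals $\mu_k,\nu_k$ as exact IPF, but $H(P_j,P^\star)\ge c$ for all $j\ge1$.*

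## 5. Applications to Probabilistic Time Series Imputation

Let the random context $\mathsf c$ consist of a mask and the observed entries of a window with $d$ entries. Let $\mu^{\mathsf c}$ be the conditional law of the target entries. As in the joint-space formulation of Y. Chen et al. (2023), the targets are transported to a Gaussian prior. We keep the context fixed along each trajectory. One pair of networks serves all contexts, so only the average of (1) over $\mathsf c$ is controlled.

**Corollary 1.** *Suppose that $\mathbb E_{\mathsf c}\,\epsilon_j^2(\mathsf c)\le\epsilon^2$ for all $j$, with $\epsilon\in(0,1]$, and that Assumption 2 holds uniformly in $\mathsf c$. Then*
$$\mathbb E_{\mathsf c}H^2(\mu_k^{\mathsf c},\mu^{\mathsf c})\le C\big[\mathbb E_{\mathsf c}\Delta^{\mathsf c}(M)+Me^{-\lambda k}+Mk\epsilon^2\big].$$

This follows by averaging inequality (6) of Appendix B, which is linear in the squared errors. The number of masks does not enter.

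## 6. Conclusion

With a Gaussian prior, learned IPF generates the data that the prior covers, and inverse-polynomial training errors suffice. In the worst case it generates little else.

There are three limitations. For short horizons in high dimension, coverage may require exponentially large $M$; by Theorem 2(a), avoiding this takes more than a small training error. As in SGM theory, we assume that the regressions succeed and do not analyze their optimization. Finally, the factor $\sqrt d$ in Assumption 2(a) and the exponent of $\epsilon$ in Theorem 2(a) may not be optimal.

---

# Supplementary Material

Appendix A collects standard tools. Appendix B proves Theorem 1, Appendix C proves Theorem 2 and Proposition 1, and Appendix D proves Theorem 3.

## A. Preliminaries

The distance $H$ is a metric on finite measures and decreases under Markov kernels. The triangle inequality in $L^2$ gives
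$$\|\varphi\|_{L^2(P)}\le\|\varphi\|_{L^2(Q)}+\|\varphi\|_\infty H(P,Q).\tag{5}$$

Consider two diffusions with the same initial point and noise, whose drift difference $\sigma u$ satisfies $\int|u|^2dt\le V$ on every path. Their likelihood ratio is a stochastic exponential $\mathcal E(N)$ with $\langle N\rangle\le V$. Since $\mathcal E(N)^q=\mathcal E(qN)e^{q(q-1)\langle N\rangle/2}$, we get $\mathcal R_q\le qV/2$ for every $q>0$, in both directions. The same computation applies to Euler schemes.

**Lemma 1.** *If $\mathcal R_q(P|P')\le qa^2$ for all $q>1$, then $\sqrt{\mathrm{KL}(Q|P')}\le\sqrt{\mathrm{KL}(Q|P)}+a$ for every $Q$.*

*Proof.* Apply the Donsker–Varadhan inequality to $(q-1)\log(dP/dP')$. This gives $\mathrm{KL}(Q|P')\le\frac q{q-1}\mathrm{KL}(Q|P)+qa^2$. Now optimize over $q$. ∎

**Lemma 2.** *Let $B$ be a diffusion, or an Euler scheme with $\tau$ on the grid. Suppose that during its first $\tau$ units of time the drift is $L$-Lipschitz and the noise is a deterministic scalar at least $\sigma$. With $\Lambda$ as in (3),*
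$$\mathcal R_q(B(y)|B(y'))\le q\Lambda|y-y'|^2/2\qquad\text{for all }q>0.$$
*In particular, Assumption 2(b) holds, since $H^2\le\mathcal R_{1/2}$.*

*Proof.* Let $Z_t$ be the sampler started at $y$, and let $v=y'-y$. The process $Z_t+(1-t/\tau)v$ starts at $y'$ and equals $Z_\tau$ at time $\tau$. Its drift differs from the sampler's drift at the same point by at most $(1/\tau+L)|v|$. Apply the preceding bound with $V=\Lambda|v|^2$, and then data processing through the state at time $\tau$. ∎

## B. Convergence Analysis for the Marginals

### B.1 Mixing at the Prior

**Lemma 3.** *Let $B$ satisfy Assumption 2(b). Let $f$ be bounded and let $g=\mathbb E[f(Y)|X]$ under $\nu\otimes B$. Then $\mathrm{Var}\,g\le\frac\Lambda{1+\Lambda}\mathrm{Var}f$.*

*Proof.* Let $u(y)=\int g\,dB(y)$. By Cauchy–Schwarz,
$$|u(y')-u(y)|\le H(B(y),B(y'))\big(\|g-u(y)\|_{L^2(B(y))}+\|g-u(y)\|_{L^2(B(y'))}\big).$$
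Thus $u$ is Lipschitz and, by (5), $|\nabla u(y)|^2\le\Lambda\mathrm{Var}_{B(y)}g$ almost everywhere. The Gaussian Poincaré inequality and the law of total variance give $\mathrm{Var}\,u\le\Lambda(\mathrm{Var}\,g-\mathrm{Var}\,u)$. Hence $\mathrm{Var}\,u\le\frac{\Lambda}{1+\Lambda}\mathrm{Var}\,g$. To conclude, use $\mathrm{Var}\,g=\mathrm{Cov}(f,u)\le\sqrt{\mathrm{Var}f\;\mathrm{Var}\,u}$. ∎

The next lemma needs no regularity of the drift.

**Lemma 4.** *Let $P,\tilde P$ be laws of $(Z,Y)$. Suppose that $Y\sim\nu$ under $P$, and that $Y|Z\sim N(m(Z),hI_d)$ under $\tilde P$, with $h\le1$. For $\epsilon\in(0,1]$, put*
$$\ell=2\log(e/\epsilon),\qquad t=\frac h{\sqrt d\,\ell},\qquad\zeta=H(P,\tilde P)+\epsilon.$$
*Then for all measurable $u,v$ with values in $[0,K]$,*
$$t\,\mathrm{Var}_\nu u\le C\,\mathbb E_P\big(u(Y)-v(Z)\big)^2+CK^2\zeta^2 .$$

*Proof.* Let $r=\sqrt{1-t}$. Let the kernel $O$ keep $Z$ and replace $Y$ by $Y'=rY+\sqrt t\,W$, where $W$ is an independent standard Gaussian. We first show that $d(\tilde PO)/d\tilde P\le C$ outside a set of $\tilde PO$-probability $C\zeta^2$.

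Write $m=m(Z)$ and $\eta=t(1-h)/h$. Under $\tilde PO$ we have $Y'=rm+\sqrt{h(1+\eta)}\,\xi$, with $\xi$ standard Gaussian and independent of $Z$. The logarithm of the density ratio equals
$$\frac\eta2(|\xi|^2-d)+\frac d2\big(\eta-\log(1+\eta)\big)-(1-r)\sqrt{\frac{1+\eta}h}\,\langle m,\xi\rangle+\frac{(1-r)^2|m|^2}{2h}.$$
Both $\eta$ and $(1-r)/\sqrt h$ are at most $1/(\sqrt d\,\ell)$. Also $e^{-\ell}\le\epsilon^2$.

Gaussian concentration under $P$, together with (5) for an indicator, gives $\tilde P(|Y|>3\sqrt{d\ell})\le\zeta^2$. Since $Y-m\sim N(0,hI_d)$ under $\tilde P$, we have $|m|\le6\sqrt{d\ell}$ outside probability $C\zeta^2$. Outside a further probability $Ce^{-\ell}$,
$$\big||\xi|^2-d\big|\le4\sqrt d\,\ell,\qquad|\langle m,\xi\rangle|\le|m|\sqrt{2\ell}.$$
On the remaining event, each of the four terms is at most $C$ in absolute value. This proves the claim.

Let $\varphi=u(Y)-v(Z)$. Applying (5), then the claim, then (5) again, we get
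$$\|\varphi\|_{L^2(PO)}\le\|\varphi\|_{L^2(\tilde PO)}+K\zeta\le C\|\varphi\|_{L^2(\tilde P)}+CK\zeta\le C\|\varphi\|_{L^2(P)}+CK\zeta.$$
When $(Z,Y)\sim P$, the pair $(Y,Y')$ consists of standard Gaussians with correlation $r$. The Hermite expansion gives
$$\mathbb E\big(u(Y)-u(Y')\big)^2\ge2(1-r)\mathrm{Var}_\nu u\ge t\,\mathrm{Var}_\nu u.$$
Since $u(Y)-u(Y')=\varphi(Z,Y)-\varphi(Z,Y')$, the lemma follows. ∎

### B.2 Proof of Theorem 1

Let $E=\sum_{j\le2k-1}\epsilon_j^2$. Without using Assumption 1, we prove that for every $\epsilon\in(0,1]$,
$$H^2(\mu_k,\mu)\le C\big[\Delta(M)+Me^{-\lambda k}+M(E+k\epsilon^2)\big].\tag{6}$$
This implies the theorem. Put $\theta=\sqrt M\epsilon_1+\sqrt{\Delta(M)}$. Since $H^2\le2$, we may assume that $\theta\le1/2$ and $M\epsilon^2\le1$.

Let $B_j^\circ$ be the conditional law of $X$ given $Y$ under $P_{2j-2}$. Let $F_j^\circ$ be that of $Y$ given $X$ under $P_{2j-1}$. Then $\nu_{j-1}B_j^\circ=\mu$ and $\mu_jF_j^\circ=\nu$.

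**Step 1: the covered part of the data.** Let $\tilde\mu=(\nu\wedge\nu_0)B_1$, so that $\tilde\mu\le\mu_1$. Since $(\nu\wedge\nu_0)B_1^\circ=\varrho\mu$,
$$H^2(\tilde\mu,\varrho\mu)\le\int H^2(B_1(y),B_1^\circ(y))\,\nu_0(dy)\le\epsilon_1^2.$$
Let $\alpha'=\mu\wedge M\tilde\mu$. Taking a minimum with $\mu$ does not increase $H$, so
$$H(\alpha',\mu)\le\sqrt M\,H(\tilde\mu,\varrho\mu)+H(\mu\wedge M\varrho\mu,\mu)\le\theta.$$
The square root of the mass of $\alpha'$ is therefore at least $1-\theta$. Its normalization $\alpha$ satisfies
$$\alpha\le4M\mu_1,\qquad H(\alpha,\mu)\le2\theta.$$

**Step 2: three chains.** Define laws of $(X_1,Y_1,X_2,\dots,X_k)$, started at $X_1=x$, by the following sequences of endpoint kernels:
$$\begin{aligned}\mathbb L^x&:\ F_1,B_2,\dots,F_{k-1},B_k,\\ \mathbb D^x&:\ F_1,B_2^\circ,\dots,F_{k-1},B_k^\circ,\\ \mathbb G^x&:\ F_1^\circ,B_2,\dots,F_{k-1}^\circ,B_k.\end{aligned}$$
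The successive marginals of $\mathbb D^\mu$ are $\mu,\nu_1,\mu,\dots,\mu$. Those of $\mathbb G^{\mu_1}$ are $\mu_1,\nu,\mu_2,\dots,\mu_k$. The chain rule and (1) give
$$\int\mathrm{KL}(\mathbb D^x|\mathbb L^x)\,\mu(dx)\le E,\qquad\int\mathrm{KL}(\mathbb G^x|\mathbb L^x)\,\mu_1(dx)\le E.$$
Let $\alpha_k$ be the law of $X_k$ under $\mathbb G^\alpha$. Then
$$H(\mu,\alpha_k)\le H(\mathbb D^\mu,\mathbb L^\mu)+H(\mathbb L^\mu,\mathbb L^\alpha)+H(\mathbb L^\alpha,\mathbb G^\alpha)\le\sqrt E+2\theta+\sqrt{4ME}.\tag{7}$$

**Step 3: mixing.** Let $g_j=d\alpha_j/d\mu_j$ and $f_j=d(\alpha_jF_j^\circ)/d\nu$. Then
$$f_j=\mathbb E_{P_{2j-1}}[g_j(X)|Y],\qquad g_{j+1}=\mathbb E_{\nu\otimes B_{j+1}}[f_j(Y)|X].$$
All these densities lie in $[0,4M]$. Neither operation increases variance or entropy.

Under Assumption 2(b), Lemma 3 gives $\chi^2(\alpha_k|\mu_k)\le4M(1-\lambda)^{k-1}$.

Under Assumption 2(a), write $\mathrm{Ent}f=\mathbb E f\log f$. On $[0,4M]$ we have $z\log z-z+1\le C\log(4eM)(\sqrt z-1)^2$. Moreover $\log(4eM)\le2\ell$ and $\mathbb E(\sqrt{f_j}-1)^2\le2\,\mathrm{Var}\sqrt{f_j}$. Hence $\mathrm{Ent}f_j\le C\ell\,\mathrm{Var}\sqrt{f_j}$. With $P=P_{2j-1}$, we also have
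$$\mathrm{Ent}\,g_j-\mathrm{Ent}f_j=\mathrm{KL}(g_jP|f_jP)\ge\mathbb E_P\big(\sqrt{g_j(X)}-\sqrt{f_j(Y)}\big)^2.$$
Apply Lemma 4 with $\tilde P=\mu_j\otimes F_j$, $u=\sqrt{f_j}$ and $v=\sqrt{g_j(X)}$. This yields
$$\frac t{C\ell}\,\mathrm{Ent}f_j\le\mathrm{Ent}\,g_j-\mathrm{Ent}f_j+CM(\epsilon_{2j}^2+\epsilon^2).$$
For a small enough constant in the definition of $\lambda$, it follows that
$$\mathrm{Ent}\,g_{j+1}\le e^{-\lambda}\mathrm{Ent}\,g_j+CM(\epsilon_{2j}^2+\epsilon^2),\qquad\mathrm{Ent}\,g_1\le\log(4M).$$

In both cases $H^2(\alpha_k,\mu_k)\le CM(e^{-\lambda k}+E+k\epsilon^2)$. Together with (7), this proves (6). ∎

## C. Lower Bounds

### C.1 Proof of Theorem 2(a)

**Construction.** Let $M=81\epsilon^{-8}$, $S=\{\varrho<1/M\}$ and $w=\mu(S)$. If $w=0$, use exact IPF. Otherwise, write $\mu=(1-w)\mu'+w\mu''$, with $\mu''$ concentrated on $S$ and $\mu'$ on its complement. If $w=1$, we remove a $\mu$-null point from $S$ and let $\mu'$ be the mass at that point. For bounded data, we choose the point in the ball.

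Let $(B_k',F_k')$ be exact IPF from $F_0$ for the data $\mu'$, with marginals $\mu_k',\nu_k'$. Let $B''$ be the exact reversal of $\mu''\otimes F_0$. Choose versions for which $B''$ always ends in $S$ and $B_k'$ never does. Put $a=w\,\mu''F_0$, and define
$$F_k=\begin{cases}F_0&\text{on }S,\\F_k'&\text{off }S,\end{cases}\qquad B_k=(1-\pi_k(y))B_k'+\pi_k(y)B'',\qquad\pi_k=\frac{da}{d(\nu_{k-1}+\nu)}.$$
Then $\nu_k=a+(1-w)\nu_k'$. Below we identify measures with their densities.

**Lost mass.** Let $A=\{\nu_0\le\sqrt M\,\nu\}$. Then $\nu(A^c)\le M^{-1/2}$ and $a(A)\le\sqrt M\int_S\varrho\,d\mu\le M^{-1/2}$. Since $\pi_k\nu\le a\wedge\nu$,
$$p:=\mu_k(S)=\int\pi_k\,d\nu\le2M^{-1/2}\le\epsilon^4.$$
Hence $H^2(\mu_k,\mu)\ge(\sqrt w-\sqrt p)^2\ge w/2-\epsilon^4$.

**Backward error.** The exact reversal of $P_{2k-2}$ is the same mixture as $B_k$, with the larger weight $a/\nu_{k-1}$ in place of $\pi_k$. In the relative entropy between the two weights, the term for $S^c$ is therefore nonpositive. Using $\log(1+z)\le\sqrt z$ and $a\le\nu_{k-1}$, we get
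$$\epsilon_{2k-1}^2\le\int\log\Big(1+\frac\nu{\nu_{k-1}}\Big)da\le\int\sqrt{a\nu}\le\sqrt{a(A)}+\sqrt{\nu(A^c)}\le2M^{-1/4}\le\epsilon^2.$$

**Forward error.** Conditioned on $X\notin S$, the law $P_{2k-1}$ has density at most $1/(1-p)$ with respect to $\nu\otimes B'_k=\mu_k'\otimes F_k'$. Conditioned on $X\in S$, it has density at most $1/p$ with respect to $\mu''\otimes F_0$, because $\pi_k\nu\le a$. The chain rule gives
$$\epsilon_{2k}^2\le(1-p)\log\frac1{1-p}+p\log\frac1p\le2\sqrt p\le3M^{-1/4}=\epsilon^2.$$

**Regularity.** For the OU reference, put $\beta=1/(e^{2T}-1)$ and $\kappa=1/(2\sinh T)$, so that $\kappa^2=\beta(1+\beta)$. Then
$$\frac{dF_0(x)}{d\nu}(y)=(1+\beta)^{d/2}\exp\Big(-\frac\beta2|y|^2+\kappa\langle x,y\rangle-\frac\beta2|x|^2\Big).$$
By induction, every exact backward endpoint kernel is proportional to $e^{\kappa\langle x,y\rangle}\rho(dx)$ for a finite measure $\rho$ on the ball. Its Fisher information in $y$ has operator norm at most $\kappa^2R^2$. A bound $\Lambda$ on this norm implies Assumption 2(b), by integration along segments.

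The two components of $B_k$ are carried by disjoint sets. Its Fisher information is therefore at most
$$\kappa^2R^2+\pi_k|\nabla\psi|^2,\qquad\psi=\log\frac{\pi_k}{1-\pi_k}=\log\frac a\nu-\log\Big(1+(1-w)\frac{\nu_{k-1}'}\nu\Big).$$
The logarithmic gradients of $a/\nu$ and $\nu_0'/\nu$ are at most $\beta|y|+\kappa R$. For $j\ge1$, the function $\nu_j'/\nu$ is a ratio of two Laplace transforms of measures on the ball, so its logarithmic gradient is at most $2\kappa R$. Thus $|\nabla\psi|\le2\beta|y|+3\kappa R$.

Finally, let $s=d\beta/2+(1+\beta)R^2$. Then $\pi_k\le\min\{1,a/\nu\}\le\min\{1,e^{s-\beta|y|^2/4}\}$, so $\pi_k\beta^2|y|^2\le4\beta(s+1)$. The Fisher information is at most $C(1+\beta)^2(d+R^2)$, and $\beta\le1/(2T)$. ∎

### C.2 Proof of Theorem 2(b)

**Construction.** Let $a^2=C_0\log N$ with $C_0$ large, and let $\mu=\frac1N\sum_iN(ae_i,I)$. In round $k$, call the first $\min\{k,N/2\}$ modes *dropped* and the others *kept*. Let $w\le1/2$ be the dropped fraction. Give a dropped mode the center $c_i(t)=ae_i$, and a kept mode the center $c_i(t)=(1-t)ae_i$.

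Let $p_t=\frac1N\sum_iN(c_i(t),I)$, with posterior mode weights $\pi_i(t,x)$. Let $F_k$ have noise $\sqrt2$ and drift
$$b_k(t,x)=-x+\sum_i\pi_i(t,x)(c_i+\dot c_i).$$
By linearity of the Fokker–Planck equation, $P_{2k}$ has marginals $p_t$. In particular, $\nu_0=\nu$.

Let $B_{k+1}$ be the exact reversal of $P_{2k}$, so that the backward errors vanish. Its drift is $-x+\sum_i\pi_i(c_i-\dot c_i)$. The Jacobian of $\sum_i\pi_iv_i$ is $\mathrm{Cov}_\pi(v,c)$, so both drifts are $(1+2a^2)$-Lipschitz.

**The two classes rarely mix.** Assume $w>0$; for $w=0$, inequality (8) below is trivial. Let $\Gamma_t$ be the posterior weight of the kept modes. Centers of different classes are at distance at least $a$, so
$$\int\Gamma_t(1-\Gamma_t)\,dp_t\le\int\sqrt{\Gamma_t(1-\Gamma_t)}\,dp_t\le Ne^{-a^2/8}=:\delta.$$

Consider a second process. It draws its class first, and then follows the diffusion built as above from that class alone. Its marginals are also $p_t$. The drift $b_k$ is the $\Gamma_t$-weighted average of the two class drifts, which differ by at most $2a$. By Girsanov's theorem, the second process has relative entropy at most $a^2\delta$ with respect to $P_{2k}$.

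Under the second process, $\mathbb E|\Gamma_t-1_{\rm kept}|\le2\delta$ at each time. Pinsker's inequality now gives
$$\mathbb E_{P_{2k}}|\Gamma_0(X)-\Gamma_1(Y)|\le4\delta+a\sqrt\delta=:\delta'.\tag{8}$$
Choose $C_0$ so that $\delta'\le N^{-6}$.

**Generated law.** We have $P_{2k+1}=G\,P_{2k}$ with $G=\Gamma_1(Y)/(1-w)\le2$. Hence $\mu_{k+1}=\bar G\mu$ with $\bar G=\mathbb E[G|X]$. By (8), both $G$ and $\bar G$ are within $2\delta'$ of $\Gamma_0(X)/(1-w)$ in $L^1(P_{2k})$.

Since $\sqrt z\le z+\sqrt{z(1-z)}$ on $[0,1]$, we have $\mathbb E\sqrt{\Gamma_0}\le1-w+\sqrt\delta$. Therefore
$$H^2(\mu_{k+1},\mu)=2-2\,\mathbb E\sqrt{\bar G}\ge2-2\sqrt{1-w}-C\sqrt{\delta'}\ge w-N^{-2}.$$

**Forward error.** The function $z\log z$ is $\frac12$-Hölder on $[0,2]$. Thus
$$\mathrm{KL}(P_{2k+1}|\mu_{k+1}\otimes F_k)=\mathbb E[G\log G-\bar G\log\bar G]\le C\sqrt{\delta'}.$$
It remains to pass from $F_k$ to $F_{k+1}$, which changes at most one mode $j$. Let $\pi_j,\pi_j'$ be its old and new posterior weights. Comparing both drifts with the posterior average over the other modes gives $|b_k-b_{k+1}|\le2a(\pi_j+\pi_j')$.

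We have $\int\pi_j\,dp_t=1/N$. Also $\int\pi_j'\,dp_t\le2/N$, because the old and new mixtures differ in one component of mass $1/N$. So $\int|b_k-b_{k+1}|^2dp_t\le24a^2/N$.

Conditional relative entropy equals $\frac14\mathbb E\int|\text{drift difference}|^2dt$ (Léonard, 2012). Using $|u+v|^2\le2|u|^2+2|v|^2$ and $P_{2k+1}\le2P_{2k}$, we conclude that
$$\epsilon_{2k+2}^2\le C\sqrt{\delta'}+24a^2/N\le C(\log N)/N.\qquad∎$$

### C.3 Proof of Proposition 1

Write the state as $(U,V)\in\mathbb R\times\mathbb R^2$. Under $P_0$, the variance of $U_t$ lies in $[T,\min\{3T,1\}]$. Hence $\nu_0\le T^{-1/2}\nu$.

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Let $J$ be the rotation by a right angle. Obtain $P_0'$ from $P_0$ by adding the drift $T^{-1}\phi(U)JV$ to $V$. Given the path of $U$, each $V_t$ is still standard Gaussian, so $P'_0$ has the same marginals as $P_0$.

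Let $B_1$ be the exact reversal of $P_0'$, and continue with exact IPF. Girsanov's theorem gives
$$\epsilon_1^2=\mathrm{KL}(P_0|P_0')=\frac1{2T^2}\int_0^T\mathbb E\,\phi(U_t)^2dt\le T^{-1}e^{-1/(6T)}.$$
By induction, each projection reweights by a function of $U_0$ or $U_T$, and this function is the same as in exact IPF from $P_0$. So the marginals agree, and the law of $V$ given $U$ remains that of $P_0'$.

Let $Q$ combine this conditional law with the law of $U$ under $P^\star$. Then $H(P_j,Q)$ is the distance between the two laws of $U$, which is at most $H(P_j,P^\star)$. Consequently $H(Q,P^\star)\le2H(P_j,P^\star)$.

Under $P^\star$, the process $V$ is an independent stationary OU process. Under $Q$, it is also rotated by the total angle $\vartheta=T^{-1}\int_0^T\phi(U_t)dt\in[0,1]$. Given $U$, the Hellinger affinity between the two laws of $(V_0,V_T)$ is
$$\mathbb E\exp\Big(-\frac{4\sin^2(\vartheta/2)\,|V_0|^2}{8(e^{2T}-1)}\Big)=\Big(1+\frac{\sin^2(\vartheta/2)}{e^{2T}-1}\Big)^{-1}.$$
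Under $P^\star$, the path $U$ is an OU bridge from $U_0\sim N(0,T)$ to $U_T\sim N(0,1)$. As $T\to0$, the angle $\vartheta$ therefore converges in law to $\int_0^1\phi(s\xi)\,ds$ with $\xi\sim N(0,1)$. This limit is positive when $|\xi|>2$. Hence $\liminf_{T\to0}H^2(Q,P^\star)\ge2\,\mathbb P(|\xi|>2)$. ∎

## D. Proof of Theorem 3

**Lemma 5.** *Let $B$ be as in Lemma 2, and let $P$ have endpoint marginals $\mu$ and $\nu'$. Suppose that $I_1=\mathrm{KL}(\nu'|\nu)$ and $I_2=\mathrm{KL}(P|\nu'\otimes B)$ are finite. For each $s\in[0,1]$, there is a law $Q_s$ with $X$-marginal $\mu$ such that*
$$\mathrm{KL}(Q_s|\nu\otimes B)\le(1-s)I_1+\big(\sqrt{I_2}+s\sqrt{\Lambda I_1}\big)^2.$$
*Moreover, $Q_1\in\Pi$.*

*Proof.* Let $(Y_0,Y_1)$ be an optimal quadratic coupling of $\nu'$ and $\nu$, and let $Y_s=(1-s)Y_0+sY_1$. The inequality of Talagrand (1996) gives $\mathbb E|Y_0-Y_1|^2\le2I_1$. Displacement convexity (McCann, 1997) gives $\mathrm{KL}(\mathrm{Law}(Y_s)|\nu)\le(1-s)I_1$.

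Let $B'(y)$ be the law of $X$ given $Y=y$ under $P$, and draw $X\sim B'(Y_0)$. Define $Q_s$ by joining $X$ to $Y_s$ with the bridges of $\nu\otimes B$. By the chain rule and convexity,
$$\mathrm{KL}(Q_s|\nu\otimes B)\le(1-s)I_1+\mathbb E\,\mathrm{KL}(B'(Y_0)|B(Y_s)).$$
Lemmas 1 and 2 give
$$\sqrt{\mathrm{KL}(B'(Y_0)|B(Y_s))}\le\sqrt{\mathrm{KL}(B'(Y_0)|B(Y_0))}+s\sqrt{\Lambda/2}\,|Y_0-Y_1|.$$
Minkowski's inequality completes the proof. ∎

**Proof of (a).** We may assume that $\mathrm{KL}(\nu_0|\nu)<\infty$. Apply Lemma 5 with $P=P_{2k-2}$, $B=B_k$ and $s=1/(4\Lambda)$. By data processing,
$$\mathrm{KL}(\mu|\mu_k)\le(1-s+2s^2\Lambda)\,\mathrm{KL}(\nu_{k-1}|\nu)+2\epsilon^2=\Big(1-\frac1{8\Lambda}\Big)\mathrm{KL}(\nu_{k-1}|\nu)+2\epsilon^2.$$
Condition (4) gives $\mathrm{KL}(\nu_k|\nu)\le\mathrm{KL}(\mu|\mu_k)+\epsilon^2$. Iterating these two inequalities proves (a).

**Proof of (b).** Letting $q\downarrow1$ in Assumption 3 gives the hypotheses of (a).

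Let $m_j$ be $\mathrm{KL}(\nu|\nu_i)$ if $j=2i$, and $\mathrm{KL}(\mu|\mu_i)$ if $j=2i-1$. For every $Q\in\Pi$, the exact projection of $P_j$ lowers $\mathrm{KL}(Q|P_j)$ by the same amount $m_j$. Applying Lemma 1 in both directions, we obtain
$$\Big|\sqrt{\mathrm{KL}(Q|P_{j+1})}-\sqrt{\mathrm{KL}(Q|P_j)-m_j}\Big|\le\epsilon,\tag{9}$$
where the two terms are finite or infinite together. Taking $Q=P^\star$ shows inductively that $m_j\le\mathrm{KL}(P^\star|P_j)\le(\sqrt D+j\epsilon)^2$. In particular, each target marginal is absolutely continuous with respect to the marginal it replaces. This justifies the use of the almost-everywhere bounds of Assumption 3 in (9).

Let $n=2k-1$. Apply Lemma 5 with $s=1$, $B=B_k$ and $P=\frac{d\mu}{d\mu_k}(X)P_n$. Here $I_1+I_2=\mathrm{KL}(\mu|\mu_k)$. By Cauchy–Schwarz and part (a), we obtain $Q\in\Pi$ with
$$\mathrm{KL}(Q|P_n)\le(1+\Lambda)\delta_k\le2\Lambda\delta_k.$$
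By (9), all the quantities $\mathrm{KL}(Q|P_j)$ with $j\le n$ are finite.

Let $e_j=\mathrm{KL}(P^\star|P_j)-\mathrm{KL}(Q|P_j)$. The optimality of $P^\star$ gives $e_0\le0$. Put
$$u=\sqrt{\mathrm{KL}(P^\star|P_j)-m_j},\qquad v=\sqrt{\mathrm{KL}(Q|P_j)-m_j}.$$
Then $e_j=u^2-v^2$, and (9) gives
$$e_{j+1}\le(u+\epsilon)^2-(\min\{u,v\}-\epsilon)_+^2\le(e_j)_++4u\epsilon+\epsilon^2.$$
Since $u\le\sqrt D+j\epsilon$, summation gives $e_n\le4n\epsilon(\sqrt D+n\epsilon)$. Adding the bound on $\mathrm{KL}(Q|P_n)$ and using $n\le2k$ proves (b). ∎
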